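# The Sample Complexity of Unsupervised Translation Between Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by translation and decipherment without parallel text, we study how much data is needed to recover a dictionary between two Markov sources. We observe two independent trajectories, of lengths $m\ge n$, from an unknown chain on $d$ words. One of them has been relabeled by an unknown permutation. For a known chain the classical benchmark is Shannon's unicity distance, of order $d\log d$, while learning the chain takes order $d^2$ tokens. We show that, for fixed accuracy and mixing time, two texts of equal length need $\Theta(d^{5/3})$ tokens. For accuracy $\epsilon$ and mixing time $\tau$, we prove that the conditions
$$n\gtrsim d(\tau+\log d)/\epsilon^2,\qquad mn\gtrsim d^3\log d/\epsilon^4,\qquad m^2n\gtrsim d^5/\epsilon^4$$
are necessary. They are sufficient up to one logarithmic factor in the last condition, and up to constants outside two parameter windows of polylogarithmic width. The results concern sample size only, and our estimator takes exponential time.

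## 1 Introduction

Unsupervised translation learns a map between two languages from texts that are not translations of each other. The task arises in decipherment (Ravi and Knight, 2008), machine translation (Artetxe et al., 2018), and speech recognition (Wang et al., 2023). A common principle is to choose a map under which one text has the statistics of the other (Sutskever et al., 2015).

Classical theory treats the statistics of one language as known. For a substitution cipher on $d$ symbols, the calculation of Shannon (1949) predicts that order $\log d!\asymp d\log d$ tokens determine the key. For a vocabulary of words, however, the language model must also be learned. Even a bigram model has about $d^2$ parameters, and the tokens available to fit it are dependent. We therefore ask:

*How long must two unpaired texts be to determine the dictionary between them, when **neither** language model is known?*

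We study the question for first-order Markov sources. One text is a trajectory $Y_{0:m}$ of an unknown chain with bigram law $Q$. The other is an independent trajectory $X_{0:n}$ that becomes a trajectory of the same chain after an unknown permutation $\sigma$ is applied to each word. We measure a proposed dictionary $g$ by
$$D(g)=\frac12\sum_{i,j}\big|Q(\sigma(i),\sigma(j))-Q(g(i),g(j))\big|.\tag{1}$$
This is the total-variation distance between $Q$ and the bigram law of text translated by $g$. When the chain has no approximate symmetries, it also controls the fraction of mistranslated tokens.

*We show that texts of equal length need $\Theta(d^{5/3})$ tokens, and we determine the tradeoff between unequal lengths, accuracy, and mixing time.*

The two obvious methods do not reach this rate. Matching words by frequency fails whenever the stationary law is uniform. Estimating both bigram laws and then aligning them needs order $d^2$ tokens. At length $d^{5/3}$, only a vanishing fraction of the possible bigrams has been observed.

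**Our approach.** When the bigram law is nearly flat, the two texts share about $mn/d^2$ bigrams under any dictionary. The correct dictionary produces about $\epsilon^2mn/d^2$ more coincidences than one with error $\epsilon$. A small set of frequent bigrams can add order $n$ further coincidences, which hide this excess under noise of size $\sqrt n$. A union bound over all dictionaries raises the noise to $\sqrt{nd\log d}$.

We reduce it to $\sqrt{nd}$ by using the candidates that survive a first test. These candidates must map frequent bigrams to frequent bigrams. Where they disagree, pooling the counts of their images reveals the frequent bigrams, which we then discard. Where they agree, few possibilities remain in the union bound.

### 1.1 Our results

**Sample complexity.** Theorem 1 gives an estimator with $D(\widehat g)\le\epsilon$ under
$$n\gtrsim\frac{d(\tau+\log d)}{\epsilon^2},\qquad mn\gtrsim\frac{d^3\log d}{\epsilon^4},\qquad m^2n\gtrsim\frac{d^5}{\epsilon^4}.\tag{2}$$
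It needs an extra factor $\log d$ in the last condition only near the boundaries $m=d^2$ and $n=d\tau/\epsilon^2$. The mixing time enters the first condition alone.

**Lower bound.** Theorem 2 shows that all three conditions in (2) are necessary. Apart from the mixing-time term, they remain necessary when the chain has no approximate symmetries and half of the dictionary is given.

**Equal and unequal lengths.** Fix a small accuracy and a mixing time $\tau\ge4$. Corollary 1 gives the rate $\Theta(d^{5/3})$ for $m=n$. If the longer text has length $d^\kappa$ with $5/3<\kappa<2$, the shorter needs $\Theta(d^{5-2\kappa})$ tokens. The shorter text can have Shannon's length $O(d\log d)$ exactly when the longer has length $\Omega(d^2)$.

### 1.2 Related work

Goldwasser et al. (2023) bound the sample complexity of unsupervised translation when a prior over translations is given. For word-for-word translators in their random tree model, they obtain $O(d\log d)$. Mariooryad et al. (2022) study identifiability for Markov sources, and Wang et al. (2023) give spectral conditions and sample bounds for unsupervised speech recognition. Wu et al. (2022) find thresholds for matching correlated random graphs drawn from a known ensemble. We treat an arbitrary unknown chain and count the tokens in both texts. To our knowledge, the minimax rate for this problem was not known.

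The closest techniques come from distribution testing. Kelly et al. (2013) and Gerber and Polyanskiy (2024) study tests between two hypotheses that are known only through samples. Diakonikolas et al. (2021) and Gerber et al. (2023) determine the dependence of such two-sample problems on the failure probability. For independent bigrams, equal lengths and fixed $\epsilon$, running their tests on all $d!$ dictionaries gives $O(d^{5/3}\log^{1/3}d)$. Their testing bounds are tight, so a better generic test cannot remove this logarithm. Thinning a trajectory to obtain independent bigrams also costs a factor of at least $\tau$. We remove both losses and prove the matching lower bound.

Our first round combines the sign witnesses of Gerber et al. (2023) with minimum-distance selection (Yatracos, 1985). Extracting independent successors from a trajectory is classical (Billingsley, 1961) and was used for testing by Daskalakis et al. (2018). Diakonikolas and Kane (2016) use extra samples to neutralize frequent cells. Our second round does so by pooling over candidate dictionaries. The lower bound adapts the construction with heavy and light cells of Batu et al. (2013), analyzed through mutual information as in Diakonikolas and Kane (2016).

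## 2 Preliminaries and notation

**Notation.** The vocabulary is $[d]=\{1,\dots,d\}$, and $d$ exceeds a universal constant. We put $\ell=\lceil\log d\rceil$. A *cell* is a pair $e=(i,j)\in[d]^2$, and a permutation $g$ acts on cells by $ge=(g(i),g(j))$. The letters $c,C$ denote positive universal constants whose values may change.

**Markov chains and mixing.** A transition matrix $P$ with stationary law $\pi$ has bigram law $Q(i,j)=\pi_iP(i,j)$. Its mixing time is the least $t$ for which $\max_i\|P^t(i,\cdot)-\pi\|_{\rm TV}\le1/4$. If this time is at most $\tau$, the same maximum is at most $2^{-\lfloor t/\tau\rfloor}$ for every $t$ (Levin and Peres, 2017, Chapter 4).

**Concentration and information.** We use three standard inequalities.

*Bernstein's inequality* (Boucheron et al., 2013, Chapter 2). Let $Z_e$ be independent Poisson variables and let $|u_e|\le b$. With probability at least $1-2e^{-t}$,
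$$\Big|\sum_eu_e(Z_e-\mathbb EZ_e)\Big|\le\Big(2t\sum_eu_e^2\,\mathbb EZ_e\Big)^{1/2}+bt.$$

*Finner's inequality* (Finner, 1992). Let $H_e$ be functions of independent variables, each of which affects at most $r$ of the functions. Then $\mathbb E\exp(\sum_eH_e/r)\le\prod_e(\mathbb Ee^{H_e})^{1/r}$. By Markov's inequality, with probability at least $1-e^{-t}$,
$$\sum_eH_e\le\sum_e\log\mathbb Ee^{H_e}+rt.\tag{3}$$

*Fano's inequality* (see Duchi and Wainwright, 2013). Let $\sigma$ be random, and suppose every fixed answer succeeds with probability at most $p$. An answer computed from data $Z$ succeeds with probability at most
$$\frac{\mathrm I(\sigma;Z)+\log2}{\log(1/p)},\tag{4}$$
where $\mathrm I$ denotes mutual information.

## 3 Problem and model

The two languages differ only in the names of their words.

**Model 1 (Unpaired Markov texts).** Let $P$ be an unknown transition matrix on $[d]$ with mixing time at most $\tau$, and let $\sigma$ be an unknown permutation. We observe independent sequences $X_{0:n}$ and $Y_{0:m}$ such that $(\sigma(X_t))$ and $(Y_t)$ are stationary chains with transition matrix $P$.

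Exchanging the languages and inverting the dictionaries preserves (1), so we assume $n\le m$.

**Problem 1 (Unsupervised translation).** Under Model 1, output a permutation $\widehat g$ with $D(\widehat g)\le\epsilon$ with probability at least $9/10$.

**Word error rate.** The word error rate of $g$ is $\mathbb P(g(X_0)\ne\sigma(X_0))$. It cannot be controlled if a substantial relabeling preserves $Q$. Call $P$ *$(\epsilon,\eta)$-rigid* if every permutation $\gamma$ that moves words of total $\pi$-mass greater than $\eta$ satisfies $\frac12\sum_e|Q(e)-Q(\gamma e)|>\epsilon$. Taking $\gamma=g\sigma^{-1}$ shows that, for such a chain, $D(g)\le\epsilon$ implies word error rate at most $\eta$.

**The estimator.** Algorithm 1 lets each candidate $h$ challenge each candidate $g$ with a *witness* $f\in\{-1,0,1\}^{[d]^2}$. The witness is evaluated on fresh count arrays $A$ and $B$ by
$$T(g,f;A,B)=\sum_ef_e\Big(\frac{A_e}n-\frac{B_{ge}}m\Big).$$
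We describe and analyze the algorithm for trajectories with $32n$ and $32m$ transitions. This changes only the constant in Theorem 1. The thresholds $C_1,C_2$ are universal constants, and the output is arbitrary if no candidate survives.

**Algorithm 1 (Translation by elimination).** Set $\zeta=\epsilon/20$ for one round and $\zeta=\epsilon/(20\ell^2)$ for two rounds.

*Preparation*

1. Let $\widehat a$ and $\widehat b$ be the word frequencies in the first halves of $X$ and $Y$. Draw $\xi$ uniformly from $[0,1]$. Round each frequency down to the grid $\{0\}\cup\{2^{\xi+j}:j\in\mathbb Z\}$, obtaining $a$ and $b$.
2. For each word $k$, list its successors in the second half of $Y$. Cut seven consecutive pieces from the list, with independent $\mathrm{Poi}(mb_k)$ lengths. Their histograms form row $k$ of arrays $B^1,\dots,B^7$. Build $A^1,A^2$ from $X$ in the same way, with $\mathrm{Poi}(na_i)$ lengths. A row is *missing* if its list is too short.
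3. Let $I(g)$ be the set of $i$ such that $a_i=b_{g(i)}$ and neither row $i$ of the $A$-arrays nor row $g(i)$ of the $B$-arrays is missing. Put $R(g)=I(g)\times[d]$. Let $\mathcal G$ be the set of permutations with
$$\sum_i|\widehat a_i-\widehat b_{g(i)}|\le\zeta,\qquad\sum_{i\notin I(g)}\widehat a_i\le\zeta.$$

*First round*

4. For $g,h\in\mathcal G$, use the witness $f_e=\operatorname{sign}(B^1_{he}-B^2_{ge})$ on $R(g)\cap R(h)$, and zero elsewhere. Let $\mathcal G_1$ contain those $g$ with $T(g,f;A^1,B^3)\le C_1\sqrt{d\ell/n}$ for all $h\in\mathcal G$. With one round, return any member of $\mathcal G_1$.

*Second round*

5. Start with empty lists $S_1,\dots,S_d$. While some $g\in\mathcal G_1$ has more than $d/\ell$ words $i$ with $|S_i|<\ell$ and $g(i)\notin S_i$, select it and add $g(i)$ to $S_i$ for every $i$. Let $g_1,\dots,g_r$ be the selected permutations, and put $R_0=\bigcap_sR(g_s)$.
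6. For $e=(i,j)\in R_0$, put $k_e=\min\{\ell,\max(|S_i|,|S_j|)\}$. Take the first $k_e$ distinct cells among $g_1e,\dots,g_re$. Set $M_e=1$ if $B^4$ vanishes on all of them, and $M_e=0$ otherwise.
7. For $g,h\in\mathcal G_1$, use the witness
$$f_e=M_e\big(\mathbf 1\{B^5_{he}>0\}-\mathbf 1\{B^6_{ge}>0\}\big)$$
on $R_0\cap R(g)\cap R(h)$, and zero elsewhere. Return any $g\in\mathcal G_1$ with $T(g,f;A^2,B^7)\le C_2\sqrt{d/n}$ for all $h\in\mathcal G_1$.

Each selection in Step 5 increases $\sum_i\min(|S_i|,\ell)$ by more than $d/\ell$. Hence $1\le r\le\ell^2$ whenever $\mathcal G_1$ is nonempty.

## 4 Main results

We first give sufficient lengths for Algorithm 1. We then show that no estimator improves on (2), and compare the bounds. All proofs are in Appendix A.

### 4.1 Translation from two dependent trajectories

The successors of a fixed word are independent, however slowly the chain mixes. Dependence affects only how often each word occurs. The preparation step estimates these $d$ frequencies and compares rows only when they were sampled at the same rate. For this reason $\tau$ does not enter the conditions on $mn$ and $m^2n$.

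**Theorem 1 (Upper bound).** *Under Model 1, let $\epsilon\in(0,1)$ and let $C_0$ be a sufficiently large universal constant.*

*(a) Algorithm 1 with one round solves Problem 1 if*
$$n\ge C_0\frac{d(\tau+\ell)}{\epsilon^2},\qquad mn\ge C_0\frac{d^3\ell}{\epsilon^4},\qquad m^2n\ge C_0\frac{d^5\ell}{\epsilon^4}.$$

*(b) Suppose $m\le d^2/\ell^5$ and $n\ge C_0d\tau\ell^4/\epsilon^2$. Algorithm 1 with two rounds solves Problem 1 if*
$$m^2n\ge C_0\frac{d^5}{\epsilon^4}.$$

To see why the second round helps, consider cells with $k_e\asymp k<\ell$. The surviving candidates have only $\exp(O(d\log2k))$ restrictions to these cells. The mask $M$ reduces the variance on them to $O(1/(kn))$. Their contribution to the uniform error is therefore $O(\sqrt{d\log(2k)/(kn)})$, which sums to $O(\sqrt{d/n})$ over dyadic $k$. On cells with $k_e=\ell$, the variance reduction pays for a union bound over all permutations.

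### 4.2 Necessity of the three conditions

The hard instances describe each word by the distribution of the word that follows it. Identifying a word among order $d$ alternatives gives the logarithmic terms in (2). The last condition comes from deciding between only two alternatives whose difference is hidden by frequent successors that they share.

**Theorem 2 (Lower bound).** *There is a universal $c>0$ such that the following holds for $\epsilon\in(0,c)$ and integers $\tau\ge4$. If an estimator solves Problem 1 on every instance of Model 1, then*
$$n\ge c\frac{d(\tau+\log d)}{\epsilon^2},\qquad mn\ge c\frac{d^3\log d}{\epsilon^4},\qquad m^2n\ge c\frac{d^5}{\epsilon^4}.$$
*With the term $\tau$ deleted, the same conditions are necessary to achieve word error rate at most $1/50$ with probability $9/10$ on $(\epsilon,1/50)$-rigid chains. This holds even if $\sigma$ is revealed on half of the vocabulary.*

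**Remark (The remaining gap).** When $m\ge d^2$, the third condition in Theorem 1(a) follows from the second, so the bounds agree up to constants. They also agree up to constants in the range of Theorem 1(b). In the windows $d^2/\ell^5<m<d^2$ and $d\tau/\epsilon^2\lesssim n\lesssim d\tau\ell^4/\epsilon^2$, we determine the third condition only up to a factor $\ell$.

**Corollary 1 (Texts of equal length).** *For $\epsilon$ and $\tau$ as in Theorem 2, let $n^\star$ be the least $n$ for which Problem 1 is solvable with $m=n$. Put*
$$N=\frac{d^{5/3}}{\epsilon^{4/3}}+\frac{d^{3/2}\sqrt{\log d}}{\epsilon^2}+\frac{d\tau}{\epsilon^2}.$$
*Then $cN\le n^\star\le CN\log^{1/3}d$. If $\epsilon\ge d^{-1/5}$ and $\tau\le\sqrt d$, then $n^\star=\Theta(d^{5/3}\epsilon^{-4/3})$.*

## 5 Conclusion

A dictionary between two unknown Markov sources can be learned from $\Theta(d^{5/3})$ unpaired tokens. This is polynomially fewer than are needed to learn either source, and polynomially more than are needed when one source is known. Temporal dependence contributes an additive term to this rate.

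Our analysis assumes that the two sources are exact relabelings of each other. Approximate relabelings, longer contexts, and the logarithmic gap in the two windows remain open. So does efficient computation. Algorithm 1 enumerates permutations, and maximum-likelihood decipherment with a bigram model is NP-hard in the worst case (Nuhn and Ney, 2013).

## A Proofs

### A.1 From trajectories to Poisson arrays

Lemma 1 controls the preparation step. We then pass to independent Poisson arrays, on which both rounds are analyzed.

**Lemma 1 (Preparation).** *If $\sqrt{d\tau/n}\le c\zeta$ for a sufficiently small $c$, then with probability at least $19/20$,*
$$\sigma\in\mathcal G,\qquad\sum_i|\widehat a_i-\pi_{\sigma(i)}|\le\zeta,\qquad\sum_k|\widehat b_k-\pi_k|\le\zeta.$$

*Proof.* We show that the frequency errors and the discarded mass each have expectation at most $C\sqrt{d\tau/n}$. Markov's inequality then gives the claim.

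Let $N_k$ count visits to $k$ in $t$ consecutive steps of the stationary chain. Then
$$\sum_k\operatorname{Var}N_k\le t\sum_k\pi_k\Big(1+2\sum_{s\ge1}|P^s(k,k)-\pi_k|\Big)\le Ct\tau.$$
By Cauchy–Schwarz, $\mathbb E\sum_k|N_k/t-\pi_k|\le C\sqrt{d\tau/t}$. This bounds both frequency errors, and hence also $\mathbb E\sum_i|\widehat a_i-\widehat b_{\sigma(i)}|$.

Numbers $x>0$ and $y\ge0$ are rounded differently with probability at most $\min\{1,|\log_2(x/y)|\}\le2|x-y|/x$. Given the frequencies, the expected $\widehat a$-mass of $\{i:a_i\ne b_{\sigma(i)}\}$ is therefore at most $2\sum_i|\widehat a_i-\widehat b_{\sigma(i)}|$.

Finally, let $N_k$ count transitions out of $k$ in the second half of $Y$, and let $Z_k\sim\mathrm{Poi}(7mb_k)$ be the number requested. If row $k$ is missing, then $N_k<8m\widehat b_k$ or $Z_k>8m\widehat b_k$. In either case
$$\widehat b_k\le2\Big|\widehat b_k-\frac{N_k}{16m}\Big|+\frac{|Z_k-\mathbb EZ_k|}m.$$
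Summing shows that the missing rows have expected $\widehat b$-mass at most $C\sqrt{d\tau/m}$. The $\widehat a$-mass of their preimage under $\sigma$ exceeds their $\widehat b$-mass by at most $\sum_i|\widehat a_i-\widehat b_{\sigma(i)}|$. The missing rows of the $A$-arrays are treated in the same way. ∎

**Complete arrays.** Condition on the first halves and on $\xi$. Generate each second half by attaching to every word an infinite independent sequence of successors, and moving at each visit to the next unused one. Cutting the pieces in Step 2 from these infinite sequences defines complete arrays. They agree with the observed arrays on all rows that are not missing, and the algorithm reads only those rows.

Put $q_{(k,l)}=b_kP(k,l)$ and $q^g_e=q_{ge}$, so that $\sum_eq^g_e\le1$. The entries of the complete arrays are independent Poisson variables. Each $B_{ge}$ has mean $mq^g_e$. Each $A_e$ has mean $nq^\sigma_e$ whenever $e=(i,j)$ and $a_i=b_{\sigma(i)}$.

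The two sets of missing rows depend on the arrays. In Sections A.2 and A.3 we replace them by *fixed* sets for which $\sigma\in\mathcal G$, so that $\mathcal G$ and every $R(g)$ are deterministic. Section A.4 takes a union bound over these sets.

Let $f$ be a witness supported on $R(\sigma)$ and independent of arrays $A$ and $B$. Since $n\le m$, Bernstein's inequality gives, conditionally on $f$ and with probability at least $1-2e^{-t}$,
$$\Big|T(g,f;A,B)-\sum_ef_e(q^\sigma_e-q^g_e)\Big|\le\Big(\frac{2t}n\sum_ef_e^2(q^\sigma_e+q^g_e)\Big)^{1/2}+\frac tn.\tag{5}$$
Call a pair $(g,h)$ *relevant* if $g=\sigma$ or $h=\sigma$. There are at most $2e^{d\ell}$ relevant pairs, and their witnesses are supported on $R(\sigma)$. We write
$$L=10d\ell,\qquad\theta=\sqrt{d\ell/n},\qquad K=d^2/m.$$

### A.2 The first round

Lemma 2 analyzes both types of witness on a single cell. Lemma 3 sums the resulting bounds for the first round.

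**Lemma 2 (Comparing two counts).** *Let $Z_1\sim\mathrm{Poi}(\lambda)$ and $Z_2\sim\mathrm{Poi}(\mu)$ be independent, and put $\Delta=\lambda-\mu$ and $s=\lambda+\mu$.*

*(i) For $f=\operatorname{sign}(Z_1-Z_2)$ and every $t>0$,*
$$\mathbb E[\Delta f]\ge c\min\Big\{|\Delta|,\frac{\Delta^2}{\sqrt{1+s}}\Big\},\qquad\mathbb Ee^{-t(\Delta f-\mathbb E[\Delta f])}\le e^{16t^2s}.$$

*(ii) For $f=\mathbf 1\{Z_1>0\}-\mathbf 1\{Z_2>0\}$, we have $\mathbb Ee^{-\Delta f/2}\le1$. If $\lambda,\mu\le1$, then $\mathbb Ee^{-\Delta f/2}\le1-c\Delta^2$.*

*Proof.* By symmetry and continuity, assume $\lambda>\mu>0$.

For (i), put $Z=Z_1-Z_2$. The identity $\mathbb P(Z=j)=(\lambda/\mu)^j\,\mathbb P(Z=-j)$ gives
$$\mathbb Ef=\mathbb E\tanh\big(\tfrac12|Z|\log(\lambda/\mu)\big)\ge\mathbb E\tanh(|Z|\Delta/s).$$
If $s\le1$, then $\mathbb P(|Z|\ge1)\ge se^{-s}$, so $\mathbb Ef\ge c\Delta$. If $s>1$, then $\mathbb EZ^2=s+\Delta^2$ and
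$$\mathbb EZ^4=s+3s^2+4\Delta^2+6s\Delta^2+\Delta^4\le5(s+\Delta^2)^2.$$
The Paley–Zygmund inequality gives $\mathbb P(Z^2\ge s/2)\ge1/20$, so $\mathbb Ef\ge c\min\{1,\Delta/\sqrt s\}$. This proves the first bound.

For the second, put $G=\Delta(1-f)\in[0,2\Delta]$. We must bound $\mathbb Ee^{t(G-\mathbb EG)}$. If $\Delta\le8ts$, then $t(G-\mathbb EG)\le16t^2s$ surely. Otherwise, Chernoff's bound gives
$$\mathbb P(G\ne0)=\mathbb P(Z\le0)\le e^{-(\sqrt\lambda-\sqrt\mu)^2}\le e^{-\Delta^2/(2s)},$$
and therefore
$$\log\mathbb Ee^{t(G-\mathbb EG)}\le\mathbb E[e^{tG}-1-tG]\le2t^2\Delta^2e^{2t\Delta-\Delta^2/(2s)}\le2t^2\Delta^2e^{-\Delta^2/(4s)}\le3t^2s.$$

For (ii), the probabilities of $f=1$ and $f=-1$ are $p_+=e^{-s}(e^\lambda-1)$ and $p_-=e^{-s}(e^\mu-1)$. Thus
$$1-\mathbb Ee^{-\Delta f/2}=(1-e^{-\Delta/2})(p_+-e^{\Delta/2}p_-)\ge e^{-s}(1-e^{-\Delta/2})(e^{\Delta/2}-1),$$
which gives both claims. ∎

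For a permutation $g$, define
$$\Delta^g_e=m(q^\sigma_e-q^g_e),\qquad s^g_e=m(q^\sigma_e+q^g_e),\qquad\rho^g_e=\min\Big\{|\Delta^g_e|,\frac{(\Delta^g_e)^2}{\sqrt{1+s^g_e}}\Big\}.$$
Note that $\sum_es^g_e\le2m$.

**Lemma 3 (First-round survivors).** *Suppose $\theta\le1$. With probability at least $1-e^{-5d}$, we have $\sigma\in\mathcal G_1$, and every $g\in\mathcal G_1$ satisfies*
$$\sum_{e\in R(g)\cap R(\sigma)}\rho^g_e\le Cm\theta.\tag{6}$$
*On this event, for every $g\in\mathcal G_1$ and $S\subseteq R(g)\cap R(\sigma)$,*
$$\sum_{e\in S}|q^\sigma_e-q^g_e|\le C\theta+C\sqrt\theta\,\Big(\frac{|S|}m+\sqrt{\frac{|S|}m}\Big)^{1/2}.\tag{7}$$

*Proof.* We first control the evaluation noise. We then bound the signal obtained when $\sigma$ challenges $g$.

Apply (5) with $t=L$ to every relevant pair. For large enough $C_1$, all the deviations are at most $C_1\theta$. When $g=\sigma$ the mean is zero, so $\sigma\in\mathcal G_1$. When $g\in\mathcal G_1$ and $h=\sigma$, we obtain $\sum_ef_e\Delta^g_e\le2C_1m\theta$.

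For fixed $g\in\mathcal G$ and $h=\sigma$, the entries of $f$ are independent. By Lemma 2(i), with probability at least $1-e^{-L}$,
$$\sum_ef_e\Delta^g_e\ge c\sum_{e\in R(g)\cap R(\sigma)}\rho^g_e-\sqrt{128mL}.$$
Since $\sqrt{mL}\le Cm\theta$, a union bound proves (6). The total failure probability is at most $5e^{d\ell-L}\le e^{-5d}$.

For (7), use $|\Delta^g_e|\le\rho^g_e+(\rho^g_e)^{1/2}(1+s^g_e)^{1/4}$, the Cauchy–Schwarz inequality, and $\sum_{e\in S}\sqrt{1+s^g_e}\le|S|+\sqrt{2m|S|}$. ∎

### A.3 The second round

We now condition on first-round arrays for which the conclusions of Lemma 3 hold. This fixes $\mathcal G_1$, the permutations $g_s$, and the numbers $k_e$. Write $F(g)=R_0\cap R(g)\cap R(\sigma)$.

**Lemma 4 (Second-round survivors).** *Suppose $\sqrt{d/n}\le\ell^{-5}$. With conditional probability at least $1-e^{-4d}$, the permutation $\sigma$ passes Step 7, and every $g$ that passes satisfies*
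$$\sum_{e\in F(g)}|q^\sigma_e-q^g_e|\le C\big(K\sqrt{d/n}\big)^{1/2}+C(\theta\ell^3)^{1/2}.\tag{8}$$

*Proof.* We show that the mask reduces the variance, use this to bound the noise uniformly, and then check that the mask preserves the signal.

The hypothesis gives $\theta\le\ell^{-4}$ and $rL/m\le10\ell^3d/n\le10\sqrt{d/n}$. Each entry of $B^4,B^5,B^6$ affects at most $r$ entries of a given witness, so (3) applies.

*Variance.* Fix a relevant pair in $\mathcal G_1$, with members $\sigma$ and $g$ in either order, and let $f$ be its witness. We claim that, with probability at least $1-e^{-L}$,
$$\sum_{e\in F(g)}k_es^g_ef_e^2\le Cm.\tag{9}$$

For $\gamma\in\{g,g_1,\dots,g_r\}$, call $e\in F(g)$ *unbalanced for $\gamma$* if the larger of $mq^\sigma_e$ and $mq^\gamma_e$ is at least $1/\ell$ and at least twice the smaller. Such a cell has $s^\gamma_e\ge1/\ell$ and $|\Delta^\gamma_e|\ge s^\gamma_e/3$, so $\rho^\gamma_e\ge cs^\gamma_e/\ell$. By (6), the sum of $s^\gamma_e$ over these cells is at most $Cm\ell\theta$.

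If $e$ is unbalanced for $\gamma$ but not for $g$, then $mq^g_e\le\max\{2mq^\sigma_e,1/\ell\}\le2s^\gamma_e$, so $s^g_e\le3s^\gamma_e$. Since $k_e\le\ell$, the cells that are unbalanced for some $\gamma$ contribute at most $C(r+1)m\ell^2\theta\le Cm$ to (9).

For any other cell, write $x=mq^\sigma_e$, $s=s^g_e$ and $k=k_e$. We have $\mathbb P(f_e\ne0)\le s\,\mathbb P(M_e=1)$.

- If $x\ge1/\ell$, then $s\le3x$, and each of the $k$ counts defining $M_e$ has mean at least $x/2$. Hence $\mathbb P(M_e=1)\le e^{-ks/6}$.
- If $x<1/\ell$, then $s\le3/\ell$, so $ks\le3$ and $2e^{-ks/6}\ge1$.

In both cases $\mathbb P(f_e\ne0)\le2se^{-ks/6}$, and so
$$\mathbb E\exp(ksf_e^2/12)\le1+2se^{-ks/6}(e^{ks/12}-1)\le e^s.$$
By (3), these cells contribute at most $12(2m+rL)\le Cm$. This proves (9).

*Noise.* For each integer $j\ge0$ with $2^j<\ell$, let level $j$ consist of the cells of $R_0$ with $2^j\le k_e<\min\{2^{j+1},\ell\}$. Both words of such a cell belong to
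$$\Lambda_j=\{i:|S_i|<\min(2^{j+1},\ell)\}.$$
Because Step 5 has stopped, every $g\in\mathcal G_1$ has $g(i)\in S_i$ for all but at most $d/\ell$ words of $\Lambda_j$. To specify $g$ on $\Lambda_j$, give each word a position in its list or mark it as exceptional, and then give the exceptional images. The number of restrictions is at most $2^{(j+1)d}d^{d/\ell}\le e^{(j+2)d}$.

The level-$j$ part of $T(g,f;A^2,B^7)$ depends on $(g,h)$ only through the two restrictions to $\Lambda_j$ and the set $I(g)\cap I(h)$. There are at most $e^{(2j+5)d}$ possibilities. Condition on $B^4,B^5,B^6$, and apply (5) with $t=10(j+1)d$ to each possibility that arises from a relevant pair. By (9), the variance sum in (5) is at most $C2^{-j}$.

On the remaining cells, $k_e=\ell$, so the variance sum is at most $C/\ell$. There we apply (5) with $t=L$ to every relevant pair. Adding the levels gives, for all relevant pairs,
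$$\Big|T(g,f;A^2,B^7)-\frac1m\sum_ef_e\Delta^g_e\Big|\le C\sqrt{\frac dn}\Big(1+\sum_{j\ge0}\sqrt{\frac{j+1}{2^j}}\Big)+\frac{Cd\ell}n\le C_2\sqrt{\frac dn},\tag{10}$$
when $C_2$ is large enough. In particular, $\sigma$ passes.

*Signal.* Fix $g\in\mathcal G_1$ and take $h=\sigma$. Call $e\in F(g)$ *light* if $mq^\gamma_e\le1/\ell$ for every $\gamma\in\{\sigma,g,g_1,\dots,g_r\}$. A light cell has $\mathbb P(M_e=1)\ge e^{-1}$. By Lemma 2(ii), $\mathbb E\exp(-\Delta^g_ef_e/2)$ is at most $1$ on every cell and at most $1-c(\Delta^g_e)^2$ on light cells. By (3), with probability at least $1-e^{-L}$,
$$\sum_ef_e\Delta^g_e\ge c\sum_{e\text{ light}}(\Delta^g_e)^2-2rL.\tag{11}$$

If $g$ passes Step 7, then (10) and (11) give $\sum_{e\text{ light}}(\Delta^g_e)^2\le Cm\sqrt{d/n}$. Cauchy–Schwarz over at most $d^2$ cells yields
$$\sum_{e\text{ light}}|q^\sigma_e-q^g_e|\le C\big(K\sqrt{d/n}\big)^{1/2}.$$
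At most $(r+2)m\ell\le3m\ell^3$ cells of $F(g)$ are not light. By (7), they contribute at most $C(\theta\ell^3)^{1/2}$. This proves (8).

After union bounds over the relevant pairs, the total failure probability is at most
$$7e^{d\ell-L}+2\sum_{j\ge0}e^{-(8j+5)d}\le e^{-4d}.\qquad∎$$

### A.4 The upper bound

*Proof of Theorem 1.* We bound the error on the retained rows, remove the assumption that the missing rows are fixed, and convert the result to the loss $D$.

In case (a), put $r=0$ and $R_0=[d]^2$. The three hypotheses give $\theta\le c\epsilon$, $\theta\sqrt K\le c\epsilon^2$ and $\theta K\le c\epsilon^2$, where $c$ can be made arbitrarily small by increasing $C_0$. We apply (7) with $|S|\le d^2$.

In case (b), $K\ge\ell^5$ and $K\sqrt{d/n}\le c\epsilon^2$. Thus $\sqrt{d/n}\le\ell^{-5}$ and $\theta\ell^3\le c\epsilon^2$, and we apply Lemma 4.

In either case, for fixed sets of missing rows, with probability at least $1-e^{-3d}$ the output belongs to $\mathcal G$ and satisfies
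$$\sum_{e\in R_0\cap R(\widehat g)\cap R(\sigma)}|q^\sigma_e-q^{\widehat g}_e|\le\epsilon/2.\tag{12}$$
There are at most $4^d$ choices of the two sets. The hypothesis of Lemma 1 holds in both cases. Hence, with probability at least $19/20-4^de^{-3d}\ge9/10$, the conclusions of Lemma 1 hold and (12) holds for the actual missing rows.

Work on this event, and put
$$J=I(\sigma)\cap I(\widehat g)\cap\bigcap_{s=1}^rI(g_s),\qquad z_i=\sum_j\big|P(\sigma(i),\sigma(j))-P(\widehat g(i),\widehat g(j))\big|\le2.$$
The complement of $J$ has $\widehat a$-mass at most $(r+2)\zeta$. For $i\in J$ we have $\widehat a_i\le2a_i$ and $a_i=b_{\sigma(i)}=b_{\widehat g(i)}$, so (12) says that $\sum_{i\in J}a_iz_i\le\epsilon/2$. Therefore
$$2D(\widehat g)\le\sum_i|\pi_{\sigma(i)}-\pi_{\widehat g(i)}|+\sum_i\pi_{\sigma(i)}z_i\le3\zeta+2\zeta+2(r+2)\zeta+\epsilon\le2\epsilon.\qquad∎$$

### A.5 The lower bound

We define two random families of instances. Lemma 5 shows that they are rigid, and Lemma 6 shows that a successful estimator needs much information about $\sigma$. We then bound the information available. Throughout, $\delta=C_*\epsilon\le1/10$ for a sufficiently large universal constant $C_*\ge40$.

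Split the vocabulary into a set $U$ of size $u=2\lfloor d/4\rfloor$ and its complement $V$, of size $v\ge d/2$. Given positive weights $W$ on $U\times V$, define
$$P(i,j)=\frac{W_{ij}}{\sum_{j'\in V}W_{ij'}}\quad(i\in U,\ j\in V),\qquad P(j,k)=\frac1d\quad(j\in V,\ k\in[d]),$$
and let $P$ vanish on $U\times U$. Every entry of $P^2$ is at least $1/(2d)$, so the mixing time is at most $4$. The dictionary $\sigma$ fixes each word of $V$ and is drawn independently of $W$.

**Family I.** The weights are independent and uniform on $\{1-\delta,1+\delta\}$. The dictionary is a uniform permutation of $U$.

**Family II.** Assume $2\le K\le\delta^2d^{2/3}$, where $K=d^2/m$. Divide $U$ into pairs. For each pair $\{i,i'\}$ and each $j\in V$, independently set $W_{ij}=W_{i'j}=K$ with probability $1/K$. Otherwise assign the values $1+\delta$ and $1-\delta$ to these two weights in random order. The dictionary swaps each pair independently with probability $1/2$.

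**Lemma 5 (Rigidity).** *In both families, with probability $1-o(1)$ as $d\to\infty$, every row of $W$ has sum at least $d/4$ and $P$ is $(\epsilon,1/50)$-rigid.*

*Proof.* We first estimate the entries of $Q$. We then find many cells that distinguish $Q$ from each relabeling.

Let $w=\mathbb EW_{ij}\in[1,2]$. A row or column sum of $W$ differs from its mean by more than a fraction $\delta/20$ with probability at most $2e^{-cd}$ in Family I, by Hoeffding's inequality. In Family II, the multiplicative Chernoff bound gives $2e^{-cd\delta^2/K}\le2e^{-cd^{1/3}}$. With probability $1-o(1)$ no such deviation occurs, and in particular all row sums are at least $d/4$.

The stationarity equations give $\pi_i=1/(d+u)$ on $U$ and $\pi_j=(1+\sum_{i\in U}P(i,j))/(d+u)$ on $V$. Put $q_0=1/(v(d+u))\ge d^{-2}$. When no deviation occurs, all stationary probabilities are at most $2/d$, and
$$Q(e)=\begin{cases}(1\pm\delta/8)\,q_0W_e/w,&e\in U\times V,\\(1\pm\delta/8)\,q_0,&e\in V\times[d],\\0,&e\in U\times U.\end{cases}\tag{13}$$

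Fix a permutation $\gamma$ that moves more than $d/100$ words. It moves at least $d^2/600$ cells of $U\times V$. Call such a cell $e$ *separating* if $W_e=1-\delta$ and either $\gamma e\notin U\times V$ or $W_{\gamma e}=1+\delta$. This event has probability at least $1/16$.

Each of these events involves at most two of the independent draws defining $W$, and each draw is involved in at most four events. We can therefore select $d^2/4200$ mutually independent events. By Chernoff's bound, at least $cd^2$ cells are separating, except with probability $e^{-cd^2}$. A union bound makes this true for all such $\gamma$.

Under (13), a separating cell has $|Q(e)-Q(\gamma e)|\ge\delta q_0/4$. Thus $\frac12\sum_e|Q(e)-Q(\gamma e)|\ge c\delta>\epsilon$ when $C_*$ is large. Every permutation that moves $\pi$-mass greater than $1/50$ moves more than $d/100$ words, so $P$ is rigid. ∎

Put $\alpha=100n/d^2$ and $\beta=100m/d^2$. Given $(W,\sigma)$, draw independent counts
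$$A_{ij}\sim\mathrm{Poi}(\alpha W_{\sigma(i)j}),\qquad B_{ij}\sim\mathrm{Poi}(\beta W_{ij})\qquad(i\in U,\ j\in V).$$

**Lemma 6 (Required information).** *Suppose $n\ge d\log d$. Suppose also that an estimator achieves word error rate at most $1/50$, with probability at least $9/10$, on every $(\epsilon,1/50)$-rigid instance above. Then $\mathrm I(\sigma;A,B)\ge cd\log d$ in Family I, and $\mathrm I(\sigma;A,B)\ge cd$ in Family II.*

*Proof.* We simulate the two texts from the counts and apply Fano's inequality.

Reveal stationary initial words $X_0$ and $Y_0$, which adds at most $2\log d$ to the mutual information. Listing the observations in a row of $A$ or $B$ in random order gives independent successors with the correct law. Successors of words in $V$ are uniform and need no data. We can therefore simulate both trajectories until a list runs out.

On the event of Lemma 5, each list for $X$ has a Poisson length with mean at least $25n/d$. The number of visits to a word of $U$ is stochastically at most $1+\mathrm{Bin}(n,1/d)$. Compare both quantities with $10n/d\ge10\log d$. Chernoff's bound shows that, with probability $1-o(1)$, no list runs out. The same holds for $Y$.

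A word error rate of at most $1/50$ allows at most $(d+u)/50\le u/10$ errors on $U$. Thus, from $(A,B,X_0,Y_0)$, we recover $\sigma$ on all but $u/10$ words of $U$ with probability at least $4/5$.

In Family I, a fixed permutation achieves this with probability at most $2^u\lfloor u/10\rfloor!/u!\le e^{-cd\log d}$. In Family II, it must be correct on at least four fifths of the pairs, which has probability at most $e^{-cd}$. Both claims follow from (4). ∎

*Proof of Theorem 2.* Family I gives the logarithmic terms, Family II gives the last condition, and a chain with long holding times gives the mixing-time term.

An estimator that solves Problem 1 achieves word error rate at most $1/50$ on rigid chains. It therefore suffices, for the two families, to consider an estimator as in Lemma 6. Since $\sigma$ is the identity on $V$, revealing it there gives no information.

We may assume $n\ge d\log d$. Otherwise, increase $n$ to $\lceil d\log d\rceil$ and $m$ to at least this value. The bound $n\ge cd\log d/\epsilon^2$ proved below is then a contradiction for small $\epsilon$.

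*Family I.* Let $\mu_\pm=\mathrm{Poi}(\alpha(1\pm\delta))$ and $\nu_\pm=\mathrm{Poi}(\beta(1\pm\delta))$. Put
$$\phi=\frac{\mu_+-\mu_-}{\mu_++\mu_-},\qquad\psi=\frac{\nu_+-\nu_-}{\nu_++\nu_-}.$$
Given $\sigma$, the pairs $(A_{ij},B_{\sigma(i)j})$ are independent. Each has density $1+\phi\otimes\psi$ with respect to the product of its marginals. Its $\chi^2$-divergence from that product is $\mathbb E\phi^2\,\mathbb E\psi^2$. Moreover,
$$\mathbb E\phi^2\le\sum_x\big(\sqrt{\mu_+(x)}-\sqrt{\mu_-(x)}\big)^2\le\alpha\big(\sqrt{1+\delta}-\sqrt{1-\delta}\big)^2\le2\alpha\delta^2,$$
and similarly $\mathbb E\psi^2\le\min\{1,2\beta\delta^2\}$.

The product of all the marginals does not depend on $\sigma$. Mutual information is at most the average relative entropy to any fixed law. Relative entropy adds over independent pairs and is at most $\chi^2$. Lemma 6 therefore gives
$$cd\log d\le\mathrm I(\sigma;A,B)\le C\min\{n\epsilon^2,\ mn\epsilon^4/d^2\}.$$
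This proves $n\ge cd\log d/\epsilon^2$ and $mn\ge cd^3\log d/\epsilon^4$.

*Family II.* If $m>d^2/2$, the third condition follows from the second. Otherwise $K\ge2$. The second condition and $m\ge n$ give $m\ge cd^{3/2}/\epsilon^2$, so $K\le C\epsilon^2\sqrt d\le\delta^2d^{2/3}$. Thus Family II is defined.

Consider the four counts belonging to one pair of $U$ and one word of $V$. Given $\sigma$, these blocks are independent. A block has law $\Pi_+$ if its pair is not swapped and $\Pi_-$ if it is. Define laws on pairs of counts by
$$\mu_\pm=\mathrm{Poi}(\alpha(1\pm\delta))\otimes\mathrm{Poi}(\alpha(1\mp\delta)),\qquad\mu_0=\mathrm{Poi}(\alpha K)^{\otimes2},$$
and define $\nu_\pm,\nu_0$ in the same way with $\beta$. For $\Pi=(\Pi_++\Pi_-)/2$, we have
$$\Pi_+-\Pi_-=\tfrac12\big(1-\tfrac1K\big)(\mu_+-\mu_-)\otimes(\nu_+-\nu_-),\qquad\Pi\ge\tfrac1K\,\mu_0\otimes\nu_0.$$

Poisson probability mass functions satisfy
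$$\sum_x\frac{p_\lambda(x)p_{\lambda'}(x)}{p_\kappa(x)}=\exp\Big(\frac{\lambda\lambda'}\kappa-\lambda-\lambda'+\kappa\Big).$$
Since $\alpha K\le\beta K=100$, this gives
$$\sum\frac{(\mu_+-\mu_-)^2}{\mu_0}=4e^{2\alpha/K-4\alpha+2\alpha K}\sinh\frac{2\alpha\delta^2}K\le\frac{C\alpha\delta^2}K.$$
The same bound holds for $\nu$, with $\beta$ in place of $\alpha$. Hence $\chi^2(\Pi_\pm\|\Pi)\le C\alpha\beta\delta^4/K$. Summing over at most $d^2$ blocks and applying Lemma 6, we obtain
$$cd\le\mathrm I(\sigma;A,B)\le Cm^2n\epsilon^4/d^4.$$

*Mixing time.* For $\tau<8$, the term $d\tau/\epsilon^2$ is covered by Family I. For $\tau\ge8$, put $t=\tau/4$ and divide the vocabulary into $\lfloor d/2\rfloor$ pairs. Give the two words of each pair the types $\omega=1+\delta$ and $\omega=1-\delta$, and give any remaining word type $1$. From word $k$, the chain jumps to a uniform word with probability $1/(t\omega_k)$ and otherwise stays at $k$.

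The stationary law is $\pi_k=\omega_k/d$. Every jump probability is at least $1/(1.1t)$, so the mixing time is at most $\tau$. Let $\sigma$ swap each pair independently with probability $1/2$. Since $P$ is fixed, $Y$ is independent of $(\sigma,X)$.

Compare $X$ with the stationary chain in which all types equal $1$. The initial word contributes at most $\delta^2$ to the relative entropy. Each transition contributes at most
$$\chi^2\big(\mathrm{Ber}(1/(t\omega_k))\,\big\|\,\mathrm{Ber}(1/t)\big)\le3\delta^2/t.$$
Hence $\mathrm I(\sigma;X,Y)\le\delta^2+12n\delta^2/\tau$.

Taking marginals in (1) gives
$$D(g)\ge\frac\delta{2d}\,\big|\{i:\omega_{g(i)}\ne\omega_{\sigma(i)}\}\big|.$$
Thus $D(g)\le\epsilon$ allows at most $d/20$ incorrect types, and so determines the swaps of at least four fifths of the pairs. A fixed $g$ succeeds with probability at most $e^{-cd}$. By (4), $n\ge cd\tau/\epsilon^2$. ∎

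### A.6 Texts of equal length

*Proof of Corollary 1.* Set $m=n$ in Theorems 1(a) and 2. The term $d\log d/\epsilon^2$ is at most the second term of $N$, so $cN\le n^\star\le CN\log^{1/3}d$.

For the last claim, take $m=n=\lceil C_0^{1/3}d^{5/3}\epsilon^{-4/3}\rceil$. If $\epsilon\ge d^{-1/5}$, then $m\le Cd^{29/15}\le d^2/\ell^5$. If also $\tau\le\sqrt d$, then $n\epsilon^2/d\ge d^{8/15}\ge C_0\tau\ell^4$. Theorem 1(b) gives the upper bound, and the third condition of Theorem 2 gives the matching lower bound. ∎
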